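\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=2.7cm]{geometry}
\usepackage{enumitem}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{mainthm}{Main Theorem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Qs}{\mathcal{Q}}
\newcommand{\Jd}{\mathcal{J}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\sig}{\sigma}
\newcommand{\sigmin}{\sigma_{\min}}
\newcommand{\eps}{\varepsilon}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}

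\title{The least frame for the reverse Ritz inclusion: an exponential lower bound and its removal
by a low-rank change of inner product}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the dimension of the subspace, or frame, needed by Nisoli's certificate, which counts the
eigenvalues of an operator outside a circle from a compression and the norms of the other three
blocks. Among matrices with singular values at most $j^{-\alpha}$ and spectral radius below half the
radius of the circle, the worst case needs a frame of dimension exponential in the number $K$ of terms
$j^{-\alpha}$ that reach the radius; the known lower bound was $K/2$. With $\exp(-cj^{\beta})$ in
place of $j^{-\alpha}$ the dimension is of order $K^{1+1/\beta}$. The lower bounds hold for every
choice of frame and come from nilpotent weighted shifts. In infinite dimension there are operators of
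arbitrarily small essential norm, with spectrum inside the circle, for which no frame works. For
matrices with no eigenvalue on the circle, and in exact arithmetic, the loss disappears once the inner
product may be changed on a subspace. That subspace and the frame then need $D$ dimensions together,
where $D$ is the last index at which the geometric mean of the bounds on the singular values reaches
the radius. This number is $O(K)$ for both rates of decay, and it is optimal in the worst case at all
but countably many radii.
\end{abstract}

%=======================================================================
\section{Introduction}\label{sec:intro}
%=======================================================================

The reverse Ritz inclusion of Nisoli~\cite{Nisoli} certifies the outer spectrum of a large operator
from its compression to a frame. Each point of the contour costs a singular value decomposition of the
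size of the frame, so the method is useful when a small frame satisfies its hypothesis. One would
expect such a frame to exist whenever few singular values exceed the radius and the eigenvalues keep
well away from the circle. We show that this fails by an exponential margin, however the frame is
chosen. We then show that the expectation is correct after a change of inner product of low rank, and
we determine that rank.

Let $A$ be a bounded operator on a separable complex Hilbert space $\mathcal H$. A \emph{frame} of
dimension $d$ is an isometry $Q:\C^d\to\mathcal H$; its range is $\Qs$, and $P_\perp=I-QQ^{*}$. Along
$\Qs\oplus\Qs^\perp$ we write
\[
  A\;\cong\;\begin{pmatrix}G_{11}&G_{12}\\G_{21}&G_{22}\end{pmatrix},\qquad
  \gamma_1=\norm{G_{12}},\quad\gamma_2=\norm{G_{21}},\quad g=\norm{G_{22}},
\]
and $\sig_{ii}(z)=1/\norm{(G_{ii}-zI)^{-1}}$, with value $0$ on the spectrum of $G_{ii}$. As
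in~\cite{Nisoli}, $G_{11}$ is the compression, $G_{22}$ the far block, and the other two blocks are the
couplings. Singular values are $s_1\ge s_2\ge\dots$, and $\rho$ is the spectral radius.

We use three facts from~\cite{Nisoli}. First, if $\sig_{11}(z)\sig_{22}(z)>\gamma_1\gamma_2$ then
$A-zI$ is invertible and~\cite[Thm.~2.1]{Nisoli}
\begin{equation}\label{eq:twoblock}
  \norm{(A-zI)^{-1}}\;\le\;
  \frac{\sig_{11}(z)+\sig_{22}(z)+\gamma_1+\gamma_2}{\sig_{11}(z)\sig_{22}(z)-\gamma_1\gamma_2}.
\end{equation}
Second, if
\begin{equation}\label{eq:weak}
  g<R\qquad\text{and}\qquad\sig_{11}(z)\,\sig_{22}(z)>\gamma_1\gamma_2\quad\text{for all }\abs z=R,
\end{equation}
then $A$ and $G_{11}$ have equally many eigenvalues in $\{\abs z>R\}$~\cite[Prop.~2.6]{Nisoli};
eigenvalues are always counted with algebraic multiplicity. Third, for a matrix every frame has
$g\ge s_{2d+1}(A)$, and a frame containing the leading $k$ left and $k$ right singular vectors
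has~\cite[Prop.~5.2]{Nisoli}
\begin{equation}\label{eq:svframe}
  \max(g,\gamma_1,\gamma_2)\;\le\;s_{k+1}(A).
\end{equation}

We say that a frame \emph{passes at $R$} if it satisfies the hypothesis of the count in the Main
Theorem of~\cite{Nisoli},
\begin{equation}\label{eq:pass}
  g<R\qquad\text{and}\qquad\sig_{11}(z)\,(R-g)>\gamma_1\gamma_2\quad\text{for all }\abs z=R .
\end{equation}
This implies \eqref{eq:weak}, because $\sig_{22}(z)\ge\abs z-g$. We use the exact norms, since upper
bounds only make \eqref{eq:pass} harder to meet. The empty frame passes when $\norm A<R$, and a frame
spanning the whole space has $g=\gamma_1=\gamma_2=0$. We write $d(A,R)$ for the least dimension of a
frame that passes.

\subsection{The result}\label{sec:main}

Fix a sequence $t_1\ge t_2\ge\dots>0$ tending to zero, and put
\[
  K=\#\{j:t_j\ge R\},\qquad D(R)=\max\{m\ge0:\ t_1t_2\cdots t_m\ge R^{m}\}.
\]
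Let $\mathcal C(R)$ be the set of square matrices, of all sizes, with $s_j(A)\le t_j$ for every $j$ and
$\rho(A)<R/2$, and let
\[
  d_*(R)=\sup_{A\in\mathcal C(R)}d(A,R).
\]

\begin{mainthm}\leavevmode
\begin{enumerate}[label=\textup{(\roman*)}]
\item If $t_j=j^{-\alpha}$ with $\alpha>0$, there is a constant $C_\alpha$ such that, as $R\to0$,
\[
  \Bigl(\frac{\alpha}{2\alpha+3}-o(1)\Bigr)K\;\le\;\log d_*(R)\;\le\;C_\alpha K .
\]
\item If $t_j=\exp(-cj^{\beta})$ with $c,\beta>0$, then for small $R$ the ratio
$d_*(R)/K^{1+1/\beta}$ lies between two positive constants depending on $c$ and $\beta$.
\item For every $\eps>0$ there is an operator of norm at most $3$, spectral radius $3/4$ and essential
norm at most $\eps$ for which no frame passes at $R=1$.
\item Let $(t_j)$ and $R>0$ be arbitrary. Let $A$ be a matrix with $s_j(A)\le t_j$, with no eigenvalue
on the circle $\abs z=R$ and $N$ outside it. There is a positive definite $W$ with
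\[
  d(WAW^{-1},R)=N,\qquad N+\rank(W-I)\;\le\;D(R).
\]
For all but countably many $R$ the number $D(R)$ cannot be lowered, even among matrices with $N=0$.
\end{enumerate}
In \textup{(i)} and \textup{(ii)} the lower bounds hold already for nilpotent matrices, and the upper
bounds hold for frames of leading left and right singular vectors.
\end{mainthm}

One has $D(R)\sim eK$ in the setting of (i) and $D(R)\sim(1+\beta)^{1/\beta}K$ in that of (ii). The
weight $W$ therefore replaces $e^{\Theta(K)}$ and $K^{1+1/\beta}$ by a multiple of $K$. In terms of the
size of the matrix, the proof of (i) gives nilpotent $n\times n$ matrices with $O(\log n)$ singular
values above the radius for which every frame that passes has more than $n/17$ columns.

Parts (i) to (iii) are proved in Section~\ref{sec:frame} and part (iv) in Section~\ref{sec:weight}.

\subsection{The ingredients}\label{sec:ingredients}

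The matrix behind (i) and (ii) is a weighted shift with $K$ large weights placed between two long runs
of a small weight $\tau$. The large weights make the resolvent exponentially large near the circle, so
a frame can pass only if $\gamma_1\gamma_2$ is exponentially small (Section~\ref{sec:margin}). The two
runs keep $\gamma_1\gamma_2$ from being much smaller than $\tau^2$, up to a power of the size of the
matrix, for every frame that halves the far block and is much shorter than the runs
(Theorem~\ref{thm:product}). The exponent $2$ is the one in the bound
$\gamma_1\gamma_2\le s_{k+1}^2$ given by \eqref{eq:svframe}.

The difficulty is that the bound has to cover every frame. A matrix has invariant subspaces of every
dimension, on which the product vanishes, and a frame may give up one coupling in order to make the
other very small. We use a circle of approximate eigenvectors, of which a small frame can capture only
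a small part, and Jensen's formula to pass from the rest of the circle to a single coordinate.

The weight in (iv) comes from the Stein iteration $X\mapsto I+A^{*}XA$, with the sum replaced by a
maximum. A comparison of determinants bounds the rank of $X-I$ at the limit
(Theorem~\ref{thm:weight}).

\subsection{Origin and reach}\label{sec:reach}

The lower bounds on the frame in~\cite{Nisoli} are the number of eigenvalues outside the circle and the
one that follows from $g\ge s_{2d+1}(A)$, which on $\mathcal C(R)$ gives $d_*(R)\ge K/2$. The
experiments in~\cite[\S6.4]{Nisoli} include matrices on which the search returns a frame of about half
the size of the matrix, or none. They leave open whether a better search would always find a small
frame. Parts (i) to (iii) say that it would not.

The statements concern the worst case, and the matrix depends on $R$. We make no claim about the test
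matrices of~\cite{Nisoli}. For $\alpha>1$ the exponential bound persists for doubly stochastic matrices
(Corollary~\ref{cor:markov}), which belong to the class of Markov operators motivating that paper. The
decay in (ii) with $\beta=1/\nu$ is that of analytic transfer operators in
$\C^\nu$~\cite[Ex.~2.3]{Bandtlow}, although our matrices are not derived from such operators.

\subsection{Related work}\label{sec:related}

Halmos proved that the unilateral shift is not quasitriangular~\cite{Halmos}, and Douglas and Pearcy
extended this to operators that are bounded below and not onto~\cite{DouglasPearcy}. Their observation
is Lemma~\ref{lem:halmos} below, and (iii) combines it directly with Lemma~\ref{lem:margin}. No square
matrix is bounded below without being onto, and Theorem~\ref{thm:product} is a quantitative substitute
in finite dimension. Coordinate frames are not a safe guide here: Berg's gradual interchange of two
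runs of a shift produces almost reducing subspaces with couplings well below the weights~\cite{Berg}.

Weighted shifts are known to be extremal for the growth of the resolvent under stretched exponential
decay~\cite[Prop.~3.1]{Bandtlow}, and cyclic ones for the decay of the
eigenvalues~\cite[Prop.~2.10]{Bandtlow}. The upper bounds in (i) and (ii) use the classical estimate of
a resolvent through a determinant~\cite{GohbergKrein,Bandtlow}, and contain no new idea.

Rota showed that an operator of spectral radius below one is similar to a contraction~\cite{Rota}.
Loring and Shulman showed that the similarity can be a compact perturbation of the identity when the
essential norm is at most one~\cite[Lemma~2]{LoringShulman}. Their weight is an infinite series of
Stein type, with no bound on its rank. The literature on low-rank solutions of Lyapunov equations, for
which see~\cite{BakerEtAl}, approximates the solution of a given equation to a given accuracy.
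Theorem~\ref{thm:weight} satisfies the Stein inequality exactly, with a rank bounded by the singular
values alone, and we know of no earlier form of it. The index $D(R)$ is the one that defines the
Kaplan--Yorke dimension~\cite{KaplanYorke}, with $\log(t_j/R)$ in place of the Lyapunov exponents.

%=======================================================================
\section{The couplings of a shift}\label{sec:couplings}
%=======================================================================

\subsection{The padded shift}\label{sec:shift}

\begin{definition}\label{def:shift}
Let $L\ge1$, $m\ge4$, $n=m+2L+1$ and $0<\tau\le a/64$. A \emph{padded shift} is a matrix $A$ acting on
an orthonormal basis $e_{-L},\dots,e_{m+L}$ of $\C^n$ by
\[
  Ae_j=w_je_{j+1}\quad(-L\le j<m+L),\qquad Ae_{m+L}=0,
\]
where every $w_j\ge\tau$, and
\begin{equation}\label{eq:weights}
  w_j=\tau\ \ (j<0\text{ or }j\ge m),\qquad w_0=w_1=w_{m-2}=w_{m-1}=a,\qquad
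  \prod_{j=2}^{m-3}\frac{w_j}{\tau}\ge2n .
\end{equation}
\end{definition}

In the reversed basis $(e_{m-j})$ the adjoint is a padded shift with the same $L$, $m$, $\tau$ and $a$.

For Section~\ref{sec:markov} we allow one more coordinate. In Lemmas~\ref{lem:right}
and~\ref{lem:left} and in Theorem~\ref{thm:product}, $A$ is either a padded shift or the direct sum of
one with a scalar of modulus at least $2\tau$. In the second case $n$ is still the size of the shift,
and the vectors $x(z)$ and $\ell(z)$ below are zero in the further coordinate. In the two lemmas $Q$ is
a frame of dimension $1\le d\le L/8$, $\E$ is the mean over the circle $\abs z=\tau$, and
\[
  \eps=\frac\tau a\le\frac1{64},\qquad b=\frac{2d}L\le\frac14,\qquad p=\frac1{1-b}\le\frac43 .
\]

\subsection{Right and left vectors}\label{sec:vectors}

The first lemma holds for every operator and every nonempty frame. It uses only that the square matrix
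$G_{11}-zI$ has the same least singular value as its adjoint.

\begin{lemma}\label{lem:halmos}
If $\norm{(A-zI)y}\ge\delta\norm y$ for all $y\in\Qs$, then $\sig_{11}(z)^2\ge\delta^2-\gamma_2^2$.
For every row vector $\ell$,
\begin{equation}\label{eq:row}
  \sig_{11}(z)\,\norm{\ell Q}\;\le\;\norm{\ell(A-zI)Q}+\gamma_2\norm\ell .
\end{equation}
\end{lemma}

\begin{proof}
We have $(A-zI)Q=Q(G_{11}-zI)+P_\perp AQ$. The two terms have orthogonal ranges, which gives the first
claim. Multiplying on the left by $\ell$ gives the second.
\end{proof}

\begin{lemma}\label{lem:right}
There is a subset $Z$ of the circle $\abs z=\tau$, of normalised measure $1-b$, such that
\[
  \norm{(A-zI)y}\;\ge\;\frac{\tau}{\sqrt2\,n}\,\norm y\qquad(z\in Z,\ y\in\Qs).
\]
\end{lemma}

\begin{proof}
Define $x(z)$ by $x_{m+L}=1$ and $w_jx_j=zx_{j+1}$. For any $y$ put $v=(A-zI)y$ and
$h=y-y_{m+L}\,x(z)$. Then $h_{m+L}=0$ and $w_jh_j=zh_{j+1}+v_{j+1}$. Since $w_j\ge\tau=\abs z$, this
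gives $\abs{h_j}\le\abs{h_{j+1}}+\abs{v_{j+1}}/\tau$, so that
$\abs{h_j}\le\tau^{-1}\sum_i\abs{v_i}$, the sum running over the $n$ coordinates of the shift. In the
further coordinate, if there is one, the modulus of $h$ is at most that of $v$ divided by $\tau$. By
Cauchy--Schwarz,
\begin{equation}\label{eq:dist}
  \operatorname{dist}\bigl(y,\C x(z)\bigr)\;\le\;\norm h\;\le\;\frac n\tau\,\norm{(A-zI)y}.
\end{equation}

The coordinates of $x(z)$ are multiples of distinct powers of $z$. Their moduli are constant on the
circle, at most $1$, and equal to $1$ for $m\le j\le m+L$. For $\hat x=x/\norm x$ the matrix
$\E\,\hat x\hat x^{*}$ is therefore diagonal with entries at most $1/L$, and
$\E\norm{Q^{*}\hat x}^2\le d/L$. By Markov's inequality $\norm{Q^{*}\hat x}^2\le1/2$ on a set of
measure at least $1-b$; let $Z$ be a subset of it of measure exactly $1-b$. For $z\in Z$ and $y\in\Qs$
the left-hand side of \eqref{eq:dist} is at least $\norm y/\sqrt2$.
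\end{proof}

\begin{lemma}\label{lem:left}
Let $i\in\{0,1\}$. If $\norm{Q^{*}e_i}^2\ge1/2$, then
\[
  \gamma_2\;\ge\;\frac{\tau\,\eps^{ip}}{8n^{3/2}} .
\]
\end{lemma}

\begin{proof}
We may assume $\gamma_2\le\tau/(2n)$, since otherwise the conclusion holds. Lemmas~\ref{lem:halmos}
and~\ref{lem:right} then give $\sig_{11}(z)\ge\tau/(2n)$ on $Z$.

Define the row vector $\ell(z)$ by $\ell_0=1$ and $w_j\ell_{j+1}=z\ell_j$ for $-L\le j<m+L$. Then
$\ell_j$ is a multiple of $z^j$, and $\ell(A-zI)=-z\,\ell_{m+L}\,e_{m+L}^{*}$. On the circle the moduli
$\abs{\ell_j}$ do not increase with $j$, and by \eqref{eq:weights}
\[
  \abs{\ell_j}=1\ \ (j\le0),\qquad\abs{\ell_1}=\eps,\qquad\abs{\ell_2}=\eps^2,\qquad
  \abs{\ell_{m+L}}\le\frac{\eps^2}{2n}.
\]
In particular $\norm\ell\le\sqrt n$, and \eqref{eq:row} gives
\begin{equation}\label{eq:small}
  \norm{\ell(z)Q}\;\le\;\eps^2+\delta\quad(z\in Z),\qquad\text{where }\
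  \delta=\frac{2n^{3/2}\gamma_2}{\tau}.
\end{equation}

Choose a unit $q\in\Qs$ with $\abs{q_i}^2\ge1/2$, and put $F(z)=\sum_{j\le i}\ell_j(z)q_j$. By
Parseval's identity $\E\abs F^2\le1$ and $\E\abs{\ell q-F}^2\le\eps^{2(i+1)}$. Together with
\eqref{eq:small} the second inequality gives
\[
  \E\bigl(\abs F^2\mathbf 1_Z\bigr)\le\eta^2,\qquad\eta=\delta+2\eps^{i+1}.
\]
Now $\omega^LF(\tau\omega)$ is a polynomial in $\omega$ whose leading coefficient has modulus
$\eps^i\abs{q_i}$. Jensen's formula bounds $\E\log\abs F$ below by the logarithm of that modulus.
Using also the concavity of the logarithm, on $Z$ and on its complement separately, we get
\[
  \log\frac{\eps^{2i}}2\;\le\;\E\log\abs F^2\;\le\;(1-b)\log\frac{\eta^2}{1-b}+b\log\frac1b
  \;\le\;(1-b)\log\eta^2+\log2 .
\]
Hence $\eta\ge(\eps^i/2)^p\ge\frac38\eps^{ip}$, because $2^{-4/3}>3/8$. Since $i+1-ip\ge2/3$ and
$\eps\le1/64$, we also have $2\eps^{i+1}\le\frac18\eps^{ip}$. So $\delta\ge\frac14\eps^{ip}$, which is
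the claim.
\end{proof}

\subsection{The floor on the product}\label{sec:product}

\begin{theorem}\label{thm:product}
For $A$ as in Section~\ref{sec:shift}, every frame of dimension $d\le L/8$ with $g\le a/2$ satisfies
\begin{equation}\label{eq:product}
  \gamma_1\gamma_2\;\ge\;\frac{\tau^2}{64\,n^3}\Bigl(\frac\tau a\Bigr)^{3d/L}.
\end{equation}
\end{theorem}

\begin{proof}
The frame is not empty, since $\norm A\ge a$. Passing to the adjoint preserves the hypotheses and
exchanges $\gamma_1$ with $\gamma_2$, so we may assume $\gamma_2\le\gamma_1$. From $A^{*}e_1=ae_0$ and
$Ae_0=ae_1$,
\[
  a^2\norm{P_\perp e_0}^2\le\norm{P_\perp A^{*}}^2\le\gamma_1^2+g^2,\qquad
  a^2\norm{P_\perp e_1}^2\le\norm{P_\perp A}^2\le\gamma_2^2+g^2 .
\]
If $\gamma_1\le a/2$, the first inequality allows $i=0$ in Lemma~\ref{lem:left}, and
$\gamma_1\gamma_2\ge\gamma_2^2\ge\tau^2/(64n^3)$. If $\gamma_2\le a/2<\gamma_1$, the second allows
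$i=1$, and
\[
  \gamma_1\gamma_2\;\ge\;\frac a2\cdot\frac{\tau\eps^{p}}{8n^{3/2}}
  \;=\;\frac{\tau^2\eps^{p-1}}{16n^{3/2}},\qquad p-1=pb\le\frac{3d}L .
\]
If $\gamma_2>a/2$, the product exceeds $a^2/4$. Each case implies \eqref{eq:product}.
\end{proof}

\begin{remark}
The frame $e_0,\dots,e_m$ has $g\le\tau$ and $\gamma_1=\gamma_2=\tau$, so the power $\tau^2$ is the
right one when $L$ is large against $m$. The second case of the proof shows that a frame which leaves
one coupling large improves the exponent by at most $3d/L$.
\end{remark}

%=======================================================================
\section{The least frame}\label{sec:frame}
%=======================================================================

\subsection{The margin}\label{sec:margin}

By \eqref{eq:twoblock} a large resolvent forces the difference
$\sig_{11}\sig_{22}-\gamma_1\gamma_2$ to be small. On a slightly larger circle this difference controls
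the product itself.

\begin{lemma}\label{lem:margin}
Let $A$ be a bounded operator with at most one eigenvalue in $\{\abs z>R\}$, let a frame satisfy
\eqref{eq:weak} with $\gamma_1\gamma_2>0$, and let $R'>R$. Then
\begin{equation}\label{eq:margin}
  \gamma_1\gamma_2\,\norm{(A-zI)^{-1}}\;\le\;\frac{R}{R'-R}\,\bigl(2R'+4\norm A\bigr)
\end{equation}
at some point of the circle $\abs z=R'$. If $A$ has no eigenvalue in $\{\abs z>R\}$, this holds at every
point of that circle.
\end{lemma}

\begin{proof}
By \eqref{eq:weak}, $G_{11}$ has no eigenvalue on $\abs z=R$ and as many outside as $A$. If it has none
outside, put $\phi=1$. If it has one, $\lambda$, put $\phi(z)=z(z-\lambda)/(R^2-\bar\lambda z)$. In both
cases $\abs\phi=1$ on $\abs z=R$, and the functions $\phi(z)(G_{11}-zI)^{-1}$ and
$(z/R)(G_{22}-zI)^{-1}$ are holomorphic on $\{\abs z\ge R\}$, including the point at infinity. The sum
of the logarithms of their norms is subharmonic, and on $\abs z=R$ it is less than
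$-\log(\gamma_1\gamma_2)$. By the maximum principle,
\[
  \sig_{11}(z)\,\sig_{22}(z)\;\ge\;\abs{\phi(z)}\,\frac{R'}R\,\gamma_1\gamma_2\qquad(\abs z=R').
\]
In the first case take any $z$ on this circle. In the second take $z=-R'\lambda/\abs\lambda$, where
\[
  \abs{\phi(z)}=\frac{R'^2+R'\abs\lambda}{R^2+R'\abs\lambda}\ge1 .
\]
At such a $z$ the denominator of \eqref{eq:twoblock} is at least $\gamma_1\gamma_2(R'-R)/R$, and the
numerator is at most $2R'+4\norm A$.
\end{proof}

\subsection{The lower bounds}\label{sec:lower}

Put $\Phi(R)=\sum_{j\le K}\log(t_j/R)$. By Stirling's formula in the first case and comparison with an
integral in the second, as $R\to0$,
\begin{equation}\label{eq:Phi}
\begin{aligned}
  t_j&=j^{-\alpha}: & \Phi(R)&\sim\alpha K, & \log(1/R)&\sim\alpha\log K,\\
  t_j&=e^{-cj^\beta}: & \Phi(R)&\sim\frac{c\beta}{1+\beta}K^{1+\beta}, & \log(1/R)&\sim cK^{\beta}.
\end{aligned}
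\end{equation}

\begin{proposition}\label{prop:lower}
Let $t_1\le1$ and $R\le t_4/64$. Let $L\ge1$ and $n=K+2L+1$ satisfy $2n\le R^4e^{\Phi(R)}$. There is a
nilpotent $n\times n$ matrix $A\in\mathcal C(R)$ such that, if a frame of dimension $d\le L/8$
satisfies \eqref{eq:weak}, then
\begin{equation}\label{eq:necessary}
  \Bigl(2+\frac{3d}L\Bigr)\log\frac1{t_n}+3\log n\;\ge\;\Phi(R)-\log(K+1)-C,
\end{equation}
where $C$ depends only on $t_4$.
\end{proposition}

\begin{proof}
In Definition~\ref{def:shift} take $m=K$, $a=t_4$, $\tau=t_n$ and
$(w_2,\dots,w_{K-3})=(t_5,\dots,t_K)$. This is admissible, because $\tau<R\le a/64$ and
\[
  \prod_{j=5}^K\frac{t_j}\tau\;\ge\;\prod_{j=5}^K\frac{t_j}R\;\ge\;R^4e^{\Phi(R)}\;\ge\;2n .
\]
The singular values of $A$ are its weights and $0$, so $s_j(A)\le t_j$.

A frame satisfying \eqref{eq:weak} has $g<a/2$. As $a\le1$, Theorem~\ref{thm:product} gives
$\gamma_1\gamma_2\ge t_n^{2+3d/L}/(64n^3)$. On the circle of radius $R'=R\,(1+1/(K+1))$,
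\[
  \norm{(A-zI)^{-1}}\;\ge\;\abs{e_K^{*}(A-zI)^{-1}e_0}\;=\;\frac{w_0\cdots w_{K-1}}{R'^{\,K+1}}
  \;\ge\;t_4^4\,e^{\Phi(R)-1}.
\]
The right-hand side of \eqref{eq:margin} is at most $5(K+1)$. Insert the two lower bounds in
\eqref{eq:margin} and take logarithms.
\end{proof}

\begin{proof}[Proof of the lower bounds in \textup{(i)} and \textup{(ii)}]
For (i) fix $0<\kappa<\alpha/(2\alpha+3)$ and put $L=\lceil e^{\kappa K}\rceil$. Since $\kappa<\alpha$,
\eqref{eq:Phi} shows that Proposition~\ref{prop:lower} applies for small $R$. If $d\le L/K$, the
left-hand side of \eqref{eq:necessary} is $(2\alpha+3)\kappa K+o(K)$ and the right-hand side is
$\alpha K+o(K)$, so the inequality fails. Hence $d(A,R)>e^{\kappa K}/K$ for small $R$.

For (ii) put $L=\lceil\kappa K^{1+1/\beta}\rceil$, with $\kappa>0$ so small that
$3(2\kappa)^\beta<\beta/(1+\beta)$. The proposition again applies for small $R$, and $n\sim2L$. If
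$d\le L/8$, the left-hand side of \eqref{eq:necessary} is at most
$(3c(2\kappa)^\beta+o(1))K^{1+\beta}$, so the inequality fails by \eqref{eq:Phi}. Hence $d(A,R)>L/8$.
\end{proof}

\begin{remark}
In (i) the choice $\kappa=\alpha/(3\alpha+3)$ makes \eqref{eq:necessary} fail for every $d\le L/8$.
Then $K=O(\log n)$ and $d(A,R)>n/17$ for small $R$, as stated in Section~\ref{sec:main}. Only
\eqref{eq:weak} has been used, so the lower bounds remain true if the estimate $R-g$ in
\eqref{eq:pass} is replaced by the exact $\sig_{22}(z)$.
\end{remark}

\subsection{The frame of singular vectors}\label{sec:upper}

\begin{lemma}\label{lem:suffices}
Let $A$ be a matrix and $\sig=\min_{\abs z=R}\sigmin(A-zI)$. If $s=s_{k+1}(A)$ satisfies $s\le R/2$
and $4s^2<R\sig$, then the frame spanned by the leading $k$ left and $k$ right singular vectors passes
at $R$.
\end{lemma}

\begin{proof}
By \eqref{eq:svframe}, $R-g\ge R/2$ and $\gamma_1\gamma_2\le s^2$. On the circle the Schur complement
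$G_{11}-zI-G_{12}(G_{22}-zI)^{-1}G_{21}$ has inverse $Q^{*}(A-zI)^{-1}Q$, so its least singular value
is at least $\sig$. Hence $\sig_{11}(z)\ge\sig-2s^2/R$, and
$\sig_{11}(z)(R-g)\ge R\sig/2-s^2>s^2$.
\end{proof}

\begin{lemma}\label{lem:resolvent}
If $A\in\mathcal C(R)$, then $\sigmin(A-zI)\ge\frac34Re^{-3\Phi(R/8)}$ on $\abs z=R$.
\end{lemma}

\begin{proof}
Let $n$ be the size of $A$, and write $A=A_0+T$, where $A_0$ is the part of the singular value
decomposition with $s_j>R/4$ and $\norm T\le R/4$. For $\abs z\ge R/2$ put $M(z)=(zI-T)^{-1}A_0$, so
that $zI-A=(zI-T)(I-M)$. With $B=\Phi(R/8)$,
\[
  \prod_j\bigl(1+s_j(M)\bigr)\;\le\;\prod_{t_j>R/4}\Bigl(1+\frac{4t_j}R\Bigr)\;\le\;e^{B}.
\]
The function $f=\det(I-M)$ is holomorphic and has no zero on $\{\abs z\ge R/2\}$, and $f(\infty)=1$.
Since $s_j(I-M)\le1+s_j(M)$, both $\abs f$ and
$\abs f\,\norm{(I-M)^{-1}}=\prod_{j<n}s_j(I-M)$ are at most $e^B$. Thus $B-\log\abs f$ is a nonnegative
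harmonic function of $R/(2z)$ on the unit disc, and Harnack's inequality gives $B-\log\abs f\le3B$ on
$\abs z=R$. There $\norm{(I-M)^{-1}}\le e^{3B}$ and $\sigmin(zI-T)\ge3R/4$.
\end{proof}

\begin{proof}[Proof of the upper bounds in \textup{(i)} and \textup{(ii)}]
By the two lemmas $d_*(R)\le2k$ as soon as $t_{k+1}\le\frac R4e^{-3\Phi(R/8)/2}$; for a matrix of size
at most $k$ the frame is the whole space. By \eqref{eq:Phi} this holds with $\log k=O(K)$ in (i) and
with $k^\beta=O(K^{1+\beta})$ in (ii).
\end{proof}

\begin{remark}\label{rem:half}
Let $t_j=j^{-\alpha}$ with $\alpha>1$, and restrict the supremum to nilpotent matrices. Then
$\det(I-A/z)=1$, so on the circle
\[
  \log\norm{(I-A/z)^{-1}}\;\le\;\sum_j\log\Bigl(1+\frac{t_j}R\Bigr)
  \;\le\;R^{-1/\alpha}\int_0^\infty\log(1+u^{-\alpha})\,du\;=\;\frac{\pi R^{-1/\alpha}}{\sin(\pi/\alpha)} .
\]
By Lemma~\ref{lem:suffices} the upper constant in (i) becomes $\pi/(2\alpha\sin(\pi/\alpha))+o(1)$.
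This constant and the lower one, $\alpha/(2\alpha+3)$, both tend to $1/2$ as $\alpha\to\infty$.
\end{remark}

\subsection{Markov matrices}\label{sec:markov}

\begin{corollary}\label{cor:markov}
Let $\alpha>1$, $c=(2\sum_jj^{-\alpha})^{-1}$ and $K=\lfloor R^{-1/\alpha}\rfloor$. For small $R$ there
is a doubly stochastic matrix $P$ whose only nonzero eigenvalue is the simple eigenvalue $1$, with
$s_{j+1}(P)\le cj^{-\alpha}$ for all $j\ge1$ and, as $R\to0$,
\[
  \log d(P,cR)\;\ge\;\Bigl(\frac\alpha{2\alpha+3}-o(1)\Bigr)K .
\]
\end{corollary}

\begin{proof}
Let $A$ be the shift used for (i). Theorem~\ref{thm:product} applies to $c^{-1}\oplus A$, and so does
Lemma~\ref{lem:margin}, there being one eigenvalue outside the circle. The resolvent bound in the proof
of Proposition~\ref{prop:lower} holds on the whole circle $\abs z=R'$. So \eqref{eq:necessary} holds
for $c^{-1}\oplus A$, with $C$ depending on $\alpha$, and $d(c^{-1}\oplus A,R)=d(1\oplus cA,cR)$ obeys
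the stated bound.

Let $H$ be the orthogonal matrix of the discrete cosine basis of size $n+1$. Its first column is
constant and its entries have modulus at most $\sqrt{2/(n+1)}$. The matrix
$P=H(1\oplus cA)H^{\top}$ has row and column sums $1$, and each of its entries is at least
$(1-2c\sum_jw_j)/(n+1)\ge0$. A unitary similarity does not change the least frame.
\end{proof}

\subsection{An operator with no frame}\label{sec:none}

\begin{proof}[Proof of \textup{(iii)}]
Let $0<\tau\le\min(\eps/3,1/16)$. Define $S$ on $\ell^2(\{0,1,\dots\})$ by $Se_0=2e_1$ and
$Se_j=\tau e_{j+1}$ for $j\ge1$. Let $J_m$ be the nilpotent Jordan block of size $m$, and put
\[
  A=(S+2\tau I)\oplus(S^{*}-2\tau I)\oplus\bigl(\tfrac34I+\tfrac12J_m\bigr).
\]
Since $\rho(S)=\tau$, we have $\rho(A)=3/4$; also $\norm A\le3$, and the essential norm is at most
$3\tau$. The operator $S$ is bounded below by $\tau$, the operators $S^{*}\pm4\tau I$ are invertible,
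and the third summand shifted by $\pm2\tau$ has least singular value at least $1/8$. Hence $A-2\tau I$
and $A^{*}+2\tau I$ are both bounded below by some $\delta\in(0,1]$ that does not depend on $m$.

Let a frame pass at $R=1$. It is not empty, since $\norm A\ge2$. We claim that
$\gamma_2\ge\delta^2/20$, and for this we may assume $\gamma_2\le\delta/2$. Then
$\sig_{11}(2\tau)\ge\delta/2$ by Lemma~\ref{lem:halmos}. With $e_0,e_1$ taken in the first summand,
$e_0^{*}(A-2\tau I)=0$ and $e_1^{*}(A-2\tau I)=2e_0^{*}$, so \eqref{eq:row} gives
\[
  \norm{Q^{*}e_0}\le\frac{2\gamma_2}\delta,\qquad
  \norm{Q^{*}e_1}\le\frac2\delta\bigl(2\norm{Q^{*}e_0}+\gamma_2\bigr)\le\frac{10\gamma_2}{\delta^2}.
\]
On the other hand
$2\norm{P_\perp e_1}=\norm{P_\perp(A-2\tau I)e_0}\le\sqrt{g^2+\gamma_2^2}+2\tau<\sqrt2$. So
$\norm{Q^{*}e_1}>1/2$, which proves the claim. The same argument for $A^{*}$, at the point $-2\tau$ and
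in the second summand, gives $\gamma_1\ge\delta^2/20$.

At $z=9/8$ a corner entry of the resolvent of the third summand has modulus $2(4/3)^m$.
Lemma~\ref{lem:margin} with $R'=9/8$ now gives $(\delta^4/400)\cdot2(4/3)^m\le114$. If $m$ is so large
that this is false, no frame passes.
\end{proof}

%=======================================================================
\section{The weight}\label{sec:weight}
%=======================================================================

In this section the space is $\C^n$. For Hermitian $M$ we write $M\vee I$ and $M\wedge I$ for the
matrices obtained by replacing each eigenvalue $\mu$ by $\max(\mu,1)$ and by $\min(\mu,1)$. Their sum
is $M+I$, and $M\preceq M\vee I\preceq I+M$ when $M\succeq0$.

\subsection{The iteration}\label{sec:iteration}

\begin{theorem}\label{thm:weight}
Let $A$ be a matrix with $\rho(A)<1$. The sequence
\begin{equation}\label{eq:iteration}
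  X_0=I,\qquad X_{k+1}=(A^{*}X_kA)\vee I
\end{equation}
converges to a matrix $X$ with $I\preceq X\preceq\sum_{k\ge0}A^{*k}A^k$. For $W=X^{1/2}$ and
$r=\rank(W-I)$,
\[
  \norm{WAW^{-1}}\le1\qquad\text{and}\qquad s_1(A)\cdots s_r(A)\ge1 .
\]
\end{theorem}

\begin{proof}
Write $\Psi(X)=(A^{*}XA)\vee I$ and $\bar X=\sum_kA^{*k}A^k$, so that $\bar X=I+A^{*}\bar XA$. Since
$\Psi(X)\preceq I+A^{*}XA$, induction gives $I\preceq X_k\preceq\bar X$.

For the convergence we use the symmetrised Kullback--Leibler divergence of positive definite matrices,
$\Jd(M,M')=\tr(MM'^{-1}+M'M^{-1}-2I)$, which is invariant under congruence. If $M$ and $M'$ have
orthonormal eigenvectors $u_i$, $u'_j$ with eigenvalues $\mu_i$, $\mu'_j$, then
\[
  \Jd(M,M')=\sum_{i,j}\chi(\log\mu_i-\log\mu'_j)\,\abs{u_i^{*}u'_j}^2,\qquad\chi(x)=2\cosh x-2 .
\]
The number $\log\mu-\log\mu'$ is the sum of the corresponding differences for $\max(\cdot,1)$ and for
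$\min(\cdot,1)$. These two have the same sign, and $\chi(x+y)\ge\chi(x)+\chi(y)$ when $xy\ge0$. For
$\mu,\mu'\le1$ one has $\chi(\log\mu-\log\mu')=(\mu-\mu')^2/(\mu\mu')\ge(\mu-\mu')^2$. Summing,
\[
  \Jd(M\vee I,M'\vee I)+\norm{M\wedge I-M'\wedge I}_F^2\;\le\;\Jd(M,M').
\]
For positive definite $X,Y$ and invertible $A$ this gives
\begin{equation}\label{eq:contract}
  \Jd\bigl(\Psi(X),\Psi(Y)\bigr)+\norm{(A^{*}XA)\wedge I-(A^{*}YA)\wedge I}_F^2\;\le\;\Jd(X,Y).
\end{equation}
The left-hand side is continuous in $A$, so \eqref{eq:contract} holds for every $A$.

Put $\Delta_k=X_{k+1}-X_k$ and $E_k=(A^{*}X_{k+1}A)\wedge I-(A^{*}X_kA)\wedge I$. Summing
\eqref{eq:contract} over consecutive iterates gives $\sum_k\norm{E_k}_F^2\le\Jd(X_1,X_0)$, so
$E_k\to0$. Moreover $\Delta_{k+1}=A^{*}\Delta_kA-E_k$ and $\sum_k\norm{A^k}^2<\infty$, so
$\Delta_k\to0$. Any limit point $X$ of the bounded sequence $(X_k)$ is therefore fixed by $\Psi$. By
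\eqref{eq:contract} the sequence $\Jd(X_k,X)$ does not increase, so it tends to zero. As $\Jd$ vanishes
only at equal arguments, $X$ is the only limit point.

Let $M=A^{*}XA$, so that $X=M\vee I$. Then $M\preceq X$, which says $\norm{WAW^{-1}}\le1$. The $r$
largest eigenvalues of $X$ are the $r$ largest of $M=(WA)^{*}(WA)$, and the others equal $1$. By
Horn's inequality $\prod_{j\le r}s_j(WA)\le\prod_{j\le r}s_j(W)s_j(A)$~\cite{Horn},
\[
  \det X\;=\;\prod_{j\le r}s_j(WA)^2\;\le\;\prod_{j\le r}s_j(W)^2\prod_{j\le r}s_j(A)^2
  \;=\;\det X\,\prod_{j\le r}s_j(A)^2 .\qedhere
\]
\end{proof}

\subsection{The weighted certificate}\label{sec:weighted}

The geometric means $(t_1\cdots t_m)^{1/m}$ do not increase with $m$, so $D(\theta)=D(R)$ for every
$\theta<R$ close enough to $R$.

\begin{proof}[Proof of the existence of $W$ in \textup{(iv)}]
Let $\mathcal E$ be the spectral subspace of the $N$ eigenvalues outside the circle. Along
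$\mathcal E\oplus\mathcal E^\perp$ the matrix $A$ is block upper triangular, with diagonal blocks $A_1$
and $A_2$. Choose $\theta$ with $\rho(A_2)<\theta<R$ and $D(\theta)=D(R)$. Let $W_2$ and $r$ be given by
Theorem~\ref{thm:weight} for $A_2/\theta$, with $r=0$ if $N=n$, and put $W=I\oplus W_2$. For $WAW^{-1}$
a frame with range $\mathcal E$ has $\gamma_2=0$, $g\le\theta$ and $\sig_{11}>0$ on the circle, so it
passes. No smaller frame does, because the compression must have $N$ eigenvalues outside.

Let the columns of $U$ and $V$ be the leading $r$ left and right singular vectors of $A_2$. The matrix
$(I\oplus U)^{*}A\,(I\oplus V)$ is block triangular of size $N+r$, and its singular values are at most
those of $A$. Taking its determinant,
\[
  t_1\cdots t_{N+r}\;\ge\;\abs{\det A_1}\;s_1(A_2)\cdots s_r(A_2)\;\ge\;\theta^{N+r}.
\]
Hence $N+r\le D(\theta)=D(R)$.
\end{proof}

This weight changes the far block. On $\mathcal C(R)$, the class of the lower bounds, it can instead be
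confined to the frame.

\begin{corollary}\label{cor:onframe}
For every $A\in\mathcal C(R)$ there are a frame of dimension $d\le D(R/2)$ and a positive definite
$d\times d$ matrix $H$ such that \eqref{eq:pass} holds for the blocks
\[
  HG_{11}H^{-1},\qquad HG_{12},\qquad G_{21}H^{-1},\qquad G_{22}.
\]
\end{corollary}

\begin{proof}
Choose $\rho(A)<\theta<R/2$ with $D(\theta)=D(R/2)$, let $W$ be the weight of Theorem~\ref{thm:weight}
for $A/\theta$, and take $\Qs=\ran(W-I)$. Then $d\le D(\theta)$ and $W=H\oplus I$, and the four blocks
are those of $WAW^{-1}$. Each has norm at most $\theta$, and $(R-\theta)^2>\theta^2$.
\end{proof}

The new blocks are obtained from $AQ$ and $A^{*}Q$, and the bound on the far block is unchanged. In the
settings of (i) and (ii), the data that the method of~\cite{Nisoli} gathers on a suitable frame of
$O(K)$ columns thus determine the count. What is lost in \eqref{eq:pass} is lost by taking the norms of
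the compression's resolvent and of the couplings separately, in the original inner product.

\subsection{What a weight can reach}\label{sec:sharp}

The next proposition completes (iv), since its strict inequality fails only when $R$ is one of the
geometric means $(t_1\cdots t_m)^{1/m}$.

\begin{proposition}\label{prop:sharp}
Let $D=D(R)\ge1$ and suppose $t_1\cdots t_D>R^D$. There is a matrix $A$ of size $2D$, with
$s_j(A)\le t_j$ and $\rho(A)<R$, such that every positive definite $W$ with $\norm{WAW^{-1}}\le R$ has
$\rank(W-I)\ge D$.
\end{proposition}

\begin{proof}
By scaling take $R=1$. Put $\mu=(t_1\cdots t_D)^{1/D}>1$ and $\eta=\sqrt{\mu^2-1}$. Let $C$ be the
cyclic shift on $\C^D$ with weights $t_1/\mu,\dots,t_D/\mu$, so that $C^D=I$. Choose $\theta\in(0,1)$
with $\theta^D(1+\mu)/2>1$, and put
\[
  A=\theta\begin{pmatrix}C&\eta C\\0&0\end{pmatrix},\qquad\text{so that}\qquad
  A^D=\theta^D\begin{pmatrix}I&\eta I\\0&0\end{pmatrix}.
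\]
The nonzero singular values of $A$ are $\theta t_1,\dots,\theta t_D$, and $\rho(A)=\theta$. The
Hermitian part of $A^D$ has the eigenvalue $\theta^D(1+\mu)/2$ with multiplicity $D$. If
$\rank(W-I)<D$, this eigenspace contains a unit vector $u$ with $Wu=u$. Since $W$ is Hermitian,
\[
  1\;<\;\operatorname{Re}\,u^{*}A^Du\;=\;\operatorname{Re}\,u^{*}(WAW^{-1})^Du
  \;\le\;\norm{WAW^{-1}}^D .\qedhere
\]
\end{proof}

%=======================================================================
\section{Discussion}\label{sec:discussion}
%=======================================================================

For the hypothesis \eqref{eq:pass}, the choice of frame leaves little room in the worst case. Under
stretched exponential decay the singular vectors of~\cite{Nisoli} are within a constant factor of the
best frame. Under algebraic decay every choice is exponential in $K$. We have not determined the
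constant in that exponent; Remark~\ref{rem:half} shows only that for nilpotent matrices the two bounds
meet as $\alpha\to\infty$. The factor $n^{-3}$ in Theorem~\ref{thm:product} accounts for the $3$ in
$2\alpha+3$, and we do not expect it to be optimal.

A weight preserves the count exactly, but a resolvent bound for $WAW^{-1}$ passes to $A$ at the price
of the condition number $\kappa(W)=\norm W\norm{W^{-1}}$. In Corollary~\ref{cor:onframe} one has
$\kappa(W)^2\le\sum_k\theta^{-2k}\norm{A^k}^2$, the same bound as for the classical weight of full
rank. On the shifts of Proposition~\ref{prop:lower}, any $W$ with $\norm{WAW^{-1}}\le R$ has
$\kappa(W)\ge\norm{A^K}/R^K\ge t_4^4e^{\Phi(R)}$. The exponential has therefore moved from the number
of columns to the range of the entries of a small matrix, where one expects to pay for it in digits.

All the statements are in exact arithmetic. We have proved that \eqref{eq:iteration} converges, with no
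bound on the number of steps, and we have neither analysed its rounding nor run it. Part (iv) is proved
for matrices only.

%=======================================================================
\begingroup
\small
\begin{thebibliography}{11}

\bibitem{BakerEtAl}
Jonathan Baker, Mark Embree, and John Sabino.
\newblock Fast singular value decay for {Lyapunov} solutions with nonnormal coefficients.
\newblock {\em SIAM Journal on Matrix Analysis and Applications}, 36(2):656--668, 2015.

\bibitem{Bandtlow}
Oscar~F. Bandtlow.
\newblock Resolvent estimates for operators belonging to exponential classes.
\newblock {\em Integral Equations and Operator Theory}, 61(1):21--43, 2008.
\newblock Numbering as in arXiv:0809.3385.

\bibitem{Berg}
I.~David Berg.
\newblock On approximation of normal operators by weighted shifts.
\newblock {\em Michigan Mathematical Journal}, 21:377--383, 1975.

\bibitem{DouglasPearcy}
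Ronald~G. Douglas and Carl Pearcy.
\newblock A note on quasitriangular operators.
\newblock {\em Duke Mathematical Journal}, 37:177--188, 1970.

\bibitem{GohbergKrein}
I.~C. Gohberg and M.~G. Kre\u{\i}n.
\newblock {\em Introduction to the Theory of Linear Nonselfadjoint Operators}.
\newblock American Mathematical Society, Providence, RI, 1969.

\bibitem{Halmos}
Paul~R. Halmos.
\newblock Quasitriangular operators.
\newblock {\em Acta Scientiarum Mathematicarum (Szeged)}, 29:283--293, 1968.

\bibitem{Horn}
Alfred Horn.
\newblock On the singular values of a product of completely continuous operators.
\newblock {\em Proceedings of the National Academy of Sciences}, 36:374--375, 1950.

\bibitem{KaplanYorke}
James~L. Kaplan and James~A. Yorke.
\newblock Chaotic behavior of multidimensional difference equations.
\newblock In {\em Functional Differential Equations and Approximation of Fixed Points}, volume 730 of
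{\em Lecture Notes in Mathematics}, pages 204--227. Springer, 1979.

\bibitem{LoringShulman}
Terry Loring and Tatiana Shulman.
\newblock A generalized spectral radius formula and {Olsen's} question.
\newblock {\em Journal of Functional Analysis}, 262:719--731, 2012.
\newblock Numbering as in arXiv:1007.4655.

\bibitem{Nisoli}
Isaia Nisoli.
\newblock The reverse {Ritz} inclusion: computable bounds on the pseudospectra of an operator by those
of a finite-rank compression, 2026.
\newblock arXiv:2610.30530.

\end{thebibliography}
\endgroup

\end{document}
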